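# The Exact Rate of Efficient Source Coding for Sparse Channel Models with the Inclusion Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support of a sparse millimeter-wave (mmWave) channel belongs to a family $\mathcal Q$ that is closed under the removal of paths. Describing it takes $\log|\mathcal Q|$ bits, but known codes of this length must enumerate, count or sample $\mathcal Q$, which is intractable in general. This paper determines the rate of *efficient* coding when one can only test membership in $\mathcal Q$. If $\mathcal Q$ has $\binom{x_k}{k}$ supports of size $k$, that rate is
$$R=\sum_k \log\max\Big\{1,\frac{x_k-k+1}{k}\Big\}.$$
One polynomial-time, zero-error code attains $R$, up to lower-order terms, for every such family. For the worst family with at most these counts, no decoder of subexponential size does better, however it is designed or trained. With $n$ angular bins, the worst-case price of efficiency is a factor of $\ln\ln n\pm O(1)$ over the entropy bound.

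***Index Terms:*** Source Coding, Structured Sparsity, Millimeter-Wave, Membership Oracle, Kruskal–Katona Theorem.

## I. Introduction

A mmWave channel occupies few of its $n$ angular bins. Shabara, Ekici and Koksal [1] treat the discovery of these bins as source compression. They allow any family $\mathcal Q$ of supports with the ***inclusion property***: blocking paths of a valid channel leaves a valid channel. Their benchmark is the entropy bound $\log|\mathcal Q|$. Their decoders are an exhaustive search, a look-up table, and a neural network that carries no guarantee. This leaves a basic question: ***how many bits are needed when the decoder has to be fast?***

If $\mathcal Q$ consists of all supports with at most $L$ paths, the entropy bound is efficiently attainable [2]. Structured models are much harder. For example, suppose that some pairs of bins exclude each other, so that $\mathcal Q$ consists of the independent sets of a graph. Testing a support is easy. But $\log|\mathcal Q|$ is within a factor $\log(n+1)$ of the independence number, so even estimating it within $n^{1-\varepsilon}$ is NP-hard [3]. Ignoring the structure and listing the paths can cost $\Theta(\log n)$ times the entropy bound.

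We answer the question for all models that are given by a membership test. Our contributions are the following:

- We construct a universal polynomial-time code of length $R+O(\sqrt L\log n)$. It needs neither the size of $\mathcal Q$ nor samples from it (Theorem 1).
- We prove the converse $R-O(\sqrt{L\log n\log s})$ for decoders of size $s$. It holds for every feasible sequence of support counts, with any encoder and unlimited offline training (Theorem 3).
- We deduce that efficient coding costs at most $\ln\ln n+O(1)$ times the entropy bound, once that bound exceeds $\log^2 n$. This factor is optimal up to the additive constant (Corollary 6).

Our encoder is nonlinear. It applies to storing a support or feeding it back to the transmitter, and it is not a beam design. The converse also covers linear codes and quantized beam measurements.

*Notations:* $[n]=\{1,\dots,n\}$, $\log$ has base 2, and $H(\cdot)$ is Shannon entropy. We write $T+u$ for $T\cup\{u\}$ and $U-u$ for $U\setminus\{u\}$. The rank of an element in a set is the number of smaller elements of that set.

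## II. Related Work

**Compression with a membership test:** Goldberg and Sipser [4] showed that a membership test for a sparse set saves a logarithmic number of bits. For general sets, this is essentially the limit relative to an oracle [5]. Descriptions of nearly optimal length are known with nondeterministic decoders [6], and, under a hardness assumption, when they only have to distinguish the string [7]. Trevisan, Vadhan and Zuckerman [8] reach the entropy for self-reducible sets that can be efficiently sampled. These are the closest results we know. None gives an efficient near-optimal code for all families with the inclusion property.

**Structured sparsity:** Model-based compressed sensing uses $O(\log|\mathcal Q|)$ measurements, but its decoders need exact or approximate projections onto the model [9], [10]. Andoni *et al.* [11] give efficient codes for sets whose elements are drawn independently from a prior.

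**Containers:** The Kleitman–Winston method [12] and its successors describe an independent set through a short fingerprint. Their algorithms work with explicit lists of small forbidden sets, or with quantities such as hard-core marginals [13] that are hard to compute.

**Techniques:** We use Lovász's form of the Kruskal–Katona theorem [14] and its entropy proof by Chao and Yu [15]. Stopping a slowly mixing chain at a random time is the idea behind locally stationary distributions [16]. Reversible Markov steps inside a compress-and-refund ("bits-back") coder appear in [17], and the refund of ordering information appears in [18]. We handle offline training by the standard multi-instance argument for advice; see, e.g., [19].

## III. Motivating Example

Let $L\approx\sqrt n$ and $\ell\approx L/\log n$. A site has a set $C$ of $2L$ reflector bins, which the decoder does not know. A support is valid if it has at most $L$ paths, of which at most $\ell$ are stray paths outside $C$. Then $\log|\mathcal Q|=O(L)$.

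Suppose that we send a support $S\subseteq C$ of size $L$ path by path, naming each path among the valid extensions of the earlier ones. Every unused bin is always a valid extension, because the allowance for stray paths is never spent. The cost is $\Theta(L\log n)$ bits.

The remedy is to ***change the support before describing it***. We repeatedly exchange one path for a random valid alternative. If each exchange is a cyclic shift of the list of alternatives by a publicly known amount, the decoder can undo it, so it costs no bits. The exchanges soon fill the allowance with stray paths. From then on, a typical path has at most $2L$ alternatives and is cheap to describe.

**Lower Bound:** Now take nested unknown sets $C_1\supset C_2\supset\cdots$, with larger supports confined to deeper sets. A decoder learns almost nothing about the next set until it names a large enough support inside it. It has to pay for this at every level. These payments add up to $R$, whereas the entropy reflects only the most populous level.

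## IV. System Model

There are $n\ge2$ angular bins. With $n_t$ transmit and $n_r$ receive antennas, $n=n_tn_r$.

**Definition IV.1** (Channel Model)**.** A *model* is a family $\mathcal Q$ of subsets of $[n]$ such that $T\subseteq S\in\mathcal Q$ implies $T\in\mathcal Q$.

Let $L\ge1$ be the largest size of a support, let $f_k$ be the number of supports of size $k$, and let $H_0=\log|\mathcal Q|$. The inclusion property gives $L\le H_0$. We write $\mathcal Q'\preceq\mathcal Q$ if $\mathcal Q'$ is a model on $[n]$ with at most $f_k$ supports of size $k$ for every $k$.

**Definition IV.2** (Efficient Rate)**.** For $1\le k\le L$, let $x_k\ge k$ be the real number satisfying
$$\binom{x_k}{k}=\frac{x_k(x_k-1)\cdots(x_k-k+1)}{k!}=f_k .$$
Define
$$R(\mathcal Q)=\sum_{k=1}^L\varphi_k(x_k),\qquad \varphi_k(x)=\log\max\Big\{1,\frac{x-k+1}{k}\Big\}.\tag{1}$$

Lovász's theorem [14] states that $\binom xk$ distinct $k$-sets, for real $x\ge k$, contain at least $\binom{x}{k-1}$ distinct $(k-1)$-sets. Hence
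$$n\ge x_1\ge x_2\ge\cdots\ge x_L\ge L.\tag{2}$$
Note also that $\mathcal Q'\preceq\mathcal Q$ implies $R(\mathcal Q')\le R(\mathcal Q)$.

### A. Problem Formulation

Fix a programming language. A ***decoder of size $s$*** is a deterministic program of at most $s$ bits. It reads an integer, makes at most $s$ queries of the form "is $U\in\mathcal Q$?", and outputs a set. The program may depend on $\mathcal Q$ arbitrarily. This covers trained neural networks with finite-precision weights, even if they can call the membership test.

Let $m^*(\mathcal Q,s)$ be the least $m$ for which some decoder of size $s$ produces every $S\in\mathcal Q$ from some codeword in $\{0,\dots,2^m-1\}$. This is the best length of a lossless fixed-rate code with such a decoder. We seek its worst-case value in terms of the counts $f_k$.

## V. Exchange-Based Source Coding

### A. Reversible Moves

For $T\in\mathcal Q$, let $E(T)=\{u\notin T:T+u\in\mathcal Q\}$ and $N(T)=|E(T)|$. Both can be computed with $n$ queries. A *marked support* of size $k$ is a pair $(T,u)$ with $|T|=k-1$ and $u\in E(T)$. We view it as the support $T+u$ with a mark on $u$. For an integer $c$, define two moves:

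- $\mathsf{Mark}_c$ keeps $T+u$ and advances the mark by $c$ places, cyclically, within $T+u$.
- $\mathsf{Swap}_c$ keeps $T$ and advances $u$ by $c$ places, cyclically, within $E(T)$.

Each move permutes the marked supports of size $k$. Its inverse is the same move with $-c$.

A *subkey* contains, for each $k\in[n]$, a time $t_k\in\{0,\dots,k^2-1\}$ and shifts $c_{k,0},\dots,c_{k,2k^2}\in\{0,\dots,n!-1\}$. All are uniform and independent, so every shift is uniform modulo each integer in $[n]$.

Let $\Pi_k$ be the following permutation. First apply $\mathsf{Mark}_{c_{k,0}}$. Then, for $j=1,\dots,t_k$, apply $\mathsf{Swap}_{c_{k,2j-1}}$ followed by $\mathsf{Mark}_{c_{k,2j}}$.

The *key* consists of $n$ independent subkeys, which take $O(n^5\log n)$ bits in total. It is drawn once, as part of the code design, and does not depend on $\mathcal Q$.

### B. Support Encoding

Given $S\in\mathcal Q$ and a subkey, set $U=S$ and $z=0$. For $k=|S|,|S|-1,\dots,1$, perform *stage $k$*:

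1. Mark the element of $U$ whose rank is $z\bmod k$, and set $z\leftarrow\lfloor z/k\rfloor$.
2. Apply $\Pi_k$, obtaining a marked support $(T,u)$.
3. Set $z\leftarrow zN(T)+(\text{rank of }u\text{ in }E(T))$ and $U\leftarrow T$.

The inclusion property keeps $U$ in $\mathcal Q$. The encoder tries all subkeys $j\in\{0,\dots,n-1\}$ and keeps one with the smallest final $z$. It outputs the integer
$$(zn+j)(n+1)+|S|.\tag{3}$$
It runs in polynomial time and never computes $R(\mathcal Q)$.

**Theorem 1.** *Let $\mathcal Q$ be any model.*

*(i) For every key, each $S\in\mathcal Q$ can be recovered from (3) in polynomial time with $O(nL^3)$ membership queries.*

*(ii) With probability at least $1-2^{-n}$ over the key, the codewords of all $S\in\mathcal Q$ have at most*
$$R(\mathcal Q)+10\sqrt L\,\log n$$
*bits.*

*Proof.* Part (i) is proved in Section VI. For (ii), fix a nonempty $S\in\mathcal Q$ and consider one subkey. Let $N_k$ be the value of $N(T)$ in Step 3 of stage $k$.

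**First, we bound the expected cost of one stage.** Condition on the key entries of all earlier stages. This fixes the marked support entering Step 2.

For $0\le t\le k^2$, let $(T_t,u_t)$ be the marked support after the initial $\mathsf{Mark}$ and $t$ pairs of moves. Put $h_t=H(T_t,u_t)$. Since the last move was a uniform $\mathsf{Mark}$, the element $u_t$ is uniform in $T_t+u_t$ given that set. Lemma 2 below therefore gives
$$H(u_t\mid T_t)\le\log(x_k-k+1).$$

The next $\mathsf{Swap}$ makes the marked element uniform in $E(T_t)$, so the entropy becomes $H(T_t)+\mathbb E\log N(T_t)$. The following $\mathsf{Mark}$ is an independent random permutation, which cannot decrease entropy. Since $H(T_t)=h_t-H(u_t\mid T_t)$, we obtain
$$\mathbb E\log N(T_t)\le\log(x_k-k+1)+h_{t+1}-h_t .$$

Average this over $t=0,\dots,k^2-1$. The last two terms telescope, and $h_{k^2}-h_0\le\log f_k\le k\log n$. Thus
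$$\mathbb E[\log N_k\mid\text{earlier stages}]\le\log(x_k-k+1)+\frac{\log n}{k}.\tag{4}$$
This does not require the moves to mix, or even to connect the supports.

**Second, we control all partial sums of the costs.** Let
$$D_k=\log N_k-\mathbb E[\log N_k\mid\text{earlier stages}].$$
In the order of the stages, these are martingale differences. Each has variance at most $(\log n)^2/4$, because $0\le\log N_k\le\log n$.

By Kolmogorov's maximal inequality for martingales, with probability at least $3/4$ every partial sum has absolute value at most $\sqrt L\log n$. Each sum $\sum_{k\le l}D_k$ is a difference of two partial sums. Using (4) and $\sum_{k\le L}1/k\le2\sqrt L$, we get, on this event,
$$\sum_{k\le l}\log\frac{N_k}{k}\le R(\mathcal Q)+4\sqrt L\log n\qquad\text{for all }l\le|S|.\tag{5}$$

**Third, we bound the codeword.** Let $z_k$ be the value of $z$ before stage $k$, and let $z_0$ be its final value. Then $z_{|S|}=0$ and
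$$z_{k-1}+1\le \frac{N_k}{k}\,z_k+N_k .$$
Unrolling this recursion and applying (5) gives
$$z_0+1\le\sum_{l=1}^{|S|}l\prod_{k\le l}\frac{N_k}{k}\le L^2\,2^{R(\mathcal Q)+4\sqrt L\log n}.\tag{6}$$

All $n$ subkeys violate (6) for this $S$ with probability at most $4^{-n}$. A union bound over at most $2^n$ supports leaves failure probability at most $2^{-n}$. The empty support has $z_0=0$.

Finally, (3) is less than $n(n+1)(z_0+1)$, and $n(n+1)L^2\le2n^4$. So each codeword has at most $R(\mathcal Q)+4\sqrt L\log n+4\log n+2$ bits, which implies (ii). ∎

**Lemma 2** (Chao and Yu [15])**.** *Let $U$ be a random $k$-set that takes at most $\binom xk$ values, where $x\ge k$. Let $u$ be a uniformly chosen element of $U$. Then $H(u\mid U-u)\le\log(x-k+1)$.*

For completeness, Appendix A contains a proof.

### C. On the lower bound on the code length

We now show that the sum (1) is unavoidable.

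**Theorem 3.** *For every model $\mathcal Q$ and every integer $s\ge n$, there is a model $\mathcal Q'\preceq\mathcal Q$ with*
$$m^*(\mathcal Q',s)\ge R(\mathcal Q)-11\sqrt{L\log n\log s}.$$

*Proof.* Set
$$M=s+1,\qquad \Delta=\Big\lceil2\sqrt{L\log M/\log n}\,\Big\rceil,\qquad \gamma=M^{-1/\Delta}.$$
Since $\log M\le2\log s$ and $s\ge n\ge2$, it suffices to prove
$$m^*(\mathcal Q',s)\ge R(\mathcal Q)-\Delta\log n-\frac{4L\log M}{\Delta}-4.\tag{7}$$

**First, we shrink the numbers $x_k$.** Let $y_k=\lfloor\gamma x_k\rfloor$ and $g_k=y_k-k+1$. By (2), $g_k$ is decreasing. Hence the indices with $g_k\ge k$ form an initial segment $1,\dots,l$, possibly empty.

As a function of $\log(x+1)$, $\varphi_k(x)$ is 2-Lipschitz. Indeed, it is constant for $x+1\le2k$, and elsewhere its slope is $(x+1)/(x+1-k)\le2$. Also, $(x_k+1)/(y_k+1)\le(1+1/L)/\gamma$. Therefore
$$\sum_{k\le l}\log\frac{g_k}{k}=\sum_{k\le L}\varphi_k(y_k)\ge R(\mathcal Q)-\frac{2L\log M}{\Delta}-3.\tag{8}$$

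Each term on the left is at most $\log n$. If $l<\Delta$, the right side of (7) is therefore negative, and we are done. Otherwise, let $P=\lfloor l/\Delta\rfloor$, and put
$$k_r=r\Delta,\qquad n_r=y_{k_r}\quad(1\le r\le P),\qquad n_{P+1}=k_P .$$
Then $n\ge n_1\ge\cdots\ge n_{P+1}$. Write $r(k)=\lceil k/\Delta\rceil$.

**Second, we construct the model.** Independently for each $i\in[M]$, draw a chain
$$[n_1]=C^i_1\supseteq C^i_2\supseteq\cdots\supseteq C^i_{P+1}=:S_i,$$
where $C^i_{r+1}$ is a uniform $n_{r+1}$-subset of $C^i_r$. Define
$$\mathcal Q'=\{U:\ U\subseteq C^i_r\text{ and }|U|\le k_r\text{ for some }i\in[M],\ r\in[P]\}.\tag{9}$$
This family has the inclusion property and contains every $S_i$. A set of size $k\in[k_P]$ belongs to it exactly when it lies in some $C^i_{r(k)}$.

For $k\le\Delta$, there are $\binom{n_1}{k}\le f_k$ such sets. For $\Delta<k\le k_P$, we have $n_{r(k)}\le\gamma x_k$, so their number is at most
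$$M\binom{n_{r(k)}}{k}\le M\gamma^k\binom{x_k}{k}\le f_k .$$
Thus $\mathcal Q'\preceq\mathcal Q$ for every outcome.

**Third, we compute the cost of descending a chain.** Let
$$p=\prod_{r=1}^P\binom{n_{r+1}}{k_r}\Big/\binom{n_r}{k_r}.$$
Regrouping the factors, with $k_0=0$, gives
$$\frac1p=\prod_{r=1}^P\binom{n_r}{k_r}\Big/\binom{n_r}{k_{r-1}}=\prod_{k=1}^{k_P}\frac{n_{r(k)}-k+1}{k}.$$
The $k$th factor is at least $g_{k_{r(k)}}/k\ge1$. For $k\le l-\Delta$, it is also at least $g_{k+\Delta}/(k+\Delta)$. Comparing with (8), we lose at most its first $\Delta$ terms:
$$\log\frac1p\ge R(\mathcal Q)-\Delta\log n-\frac{2L\log M}{\Delta}-3.\tag{10}$$

**Fourth, we rule out all decoders at once.** Let $m$ be the largest integer with $2^mM^{2P}p\le1/2$, and suppose that $m\ge0$. There are fewer than $2^M$ decoders of size $s$, and there are $2^{mM}$ tuples of $M$ codewords.

By Lemma 4 below, the probability that some decoder produces all the $S_i$ from $m$-bit codewords is less than
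$$2^M\,(2^mM^{2P}p)^M\le1 .$$
So some outcome satisfies
$$m^*(\mathcal Q',s)\ge m+1>\log\frac1p-2P\log M-1 .$$
If $m<0$, this holds trivially. Combining it with (10) and $P\le L/\Delta$ proves (7). ∎

**Lemma 4.** *Fix a decoder of size $s$ and integers $w_1,\dots,w_M$. With access to the random model (9), the decoder maps $w_i$ to $S_i$ for all $i$ with probability at most $(M^{2P}p)^M$.*

Appendix B contains the proof.

## VI. Codeword Decoding

The decoder reads $|S|$, $j$ and $z$ from (3), selects subkey $j$, and sets $T=\varnothing$. For $k=1,\dots,|S|$, it proceeds as follows:

1. Let $u$ be the element of $E(T)$ of rank $z\bmod N(T)$, and set $z\leftarrow\lfloor z/N(T)\rfloor$.
2. Apply $\Pi_k^{-1}$ to $(T,u)$, obtaining a support $U$ whose marked element has some rank $a$.
3. Set $z\leftarrow kz+a$ and $T\leftarrow U$.

These steps invert Steps 3, 2 and 1 of encoding stage $k$, respectively. By induction, the final value of $T$ is $S$. Stage $k$ computes $O(k^2)$ extension sets, with $n$ queries each, and all integers have polynomially many bits. This proves Theorem 1(i). ∎

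Together with its key, this is a decoder of size at most $c_0n^6$, for an absolute constant $c_0\ge1$.

## VII. Performance Evaluation

### A. The Exact Rate

Theorems 1 and 3, with the monotonicity of $R$, give our main conclusion.

**Corollary 5.** *For every model $\mathcal Q$ and every $s\ge c_0n^6$,*
$$\Big|\max_{\mathcal Q'\preceq\mathcal Q}m^*(\mathcal Q',s)-R(\mathcal Q)\Big|\le11\sqrt{L\log n\log s}.$$

By (2), $f_k=\prod_{j\le k}(x_k-j+1)/j\le2^{R(\mathcal Q)}$ for each $k$. Hence
$$R(\mathcal Q)\ge H_0-\log(L+1)\ge L-\log(L+1).$$
The error in Corollary 5 is therefore $o(R)$ whenever $\log s=o(L/\log n)$. Throughout this range, a larger decoder gives no first-order gain in the worst case.

If $\mathcal Q$ consists of all supports with at most $L\le n/2$ paths, then every $x_k$ equals $n$, and $R=\log\binom nL$. This recovers the bound of [1] within $\log(L+1)+1$ bits. In general, (1) replaces $n$ in the $k$th factor of $\binom nL$ by $x_k$.

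### B. Gap to the Entropy Bound

**Corollary 6.** *(i) For every model, the code of Theorem 1 has length at most*
$$(2+\ln\log n)H_0+25\log^2n .$$

*(ii) For every large $n$, there is a model with $H_0=O(\sqrt n)$ on which every decoder of size at most $2^{\sqrt n/\log n}$ needs $(\ln\ln n-O(1))H_0$ bits.*

*Proof.* (i) Since $f_k\ge(x_k/k)^k$, we have $\varphi_k(x_k)\le\min\{\log n,H_0/k\}$. As $L\le H_0$,
$$R(\mathcal Q)\le\int_0^{H_0}\min\{\log n,H_0/t\}\,dt=(1+\ln\log n)H_0 .$$
Moreover, $10\sqrt L\log n\le H_0+25\log^2n$.

(ii) Let $L=\lfloor\sqrt n\rfloor$ and $a_k=\min\{n,\lfloor(k/e)2^{4L/k}\rfloor\}$ for $k\le L$. This sequence is nonincreasing, and $a_L\ge L$. Let the supports of size $k$ be all $k$-subsets of $[a_k]$. Together with the empty set, they form a model $\mathcal Q$ with $x_k=a_k$ and $f_k\le(ea_k/k)^k\le2^{4L}$.

For $8L/\log n\le k\le L$, we have $(k/e)2^{4L/k}\le n$, so
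$$\frac{a_k-k+1}{k}\ge\frac{2^{4L/k}}{e}-1\ge\frac{2^{4L/k}}{4}.$$
Summing logarithms over these $k$ gives $R(\mathcal Q)\ge4L(\ln\log n-O(1))$.

Apply Theorem 3 with $s=\lfloor2^{\sqrt n/\log n}\rfloor$, for which its error term is $O(L)$. The resulting model needs $4L(\ln\ln n-O(1))$ bits, while $\log|\mathcal Q'|\le4L+\log(L+1)$. ∎

Part (i) applies to every monotone property that can be tested in polynomial time. Examples are the independent sets of a given graph, sets of integers with no arithmetic progression of a given length, and graphs with no copy of a fixed subgraph. The number of such objects need not be known.

*Remark.* Theorem 3 places no restriction on the encoder. It therefore bounds the total number of ADC output bits in any beam design whose decoder has size $s$ and identifies every support. It also bounds the number of rows of a binary linear source code with such a decoder. By a union bound, some binary matrix with $\lceil2H_0\rceil$ rows is always injective on the model, as [1, Theorem 1] requires. On the models of part (ii), no such code has a small decoder.

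### C. Nonuniform Priors

The same factor applies to the Shannon entropy whenever blocking a path never makes a support less likely.

**Corollary 7.** *Let $S$ have a distribution proportional to a nonnegative integer weight $w$ that is computable in polynomial time. Suppose that $w(T)\ge w(U)$ whenever $T\subseteq U$. Then, with probability $1-2^{-\Omega(n)}$ over the key, there is a polynomial-time lossless variable-length code with mean length*
$$(\ln\ln n+O(1))H(S)+O(\log^2n).$$

*Proof.* Let $t=\lfloor\log w(S)\rfloor$ and $\mathcal Q_t=\{U:w(U)\ge2^t\}$. This family has the inclusion property, contains $S$, and has at most $2/\mathbb P(S)$ members. Send $t$ and the codeword length in $O(\log n)$ bits, followed by the codeword of $S$ in $\mathcal Q_t$.

There are polynomially many values of $t$, so one key serves all of them with the stated probability. Apply Corollary 6(i) and average over $S$. ∎

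## VIII. Conclusion

The inclusion property and a membership test suffice for efficient source coding. The worst-case rate for given support counts is (1), and it can exceed the entropy bound by a factor of $\ln\ln n$, but asymptotically by no more. The converse concerns access through membership tests, so particular models may admit shorter efficient codes. Whether a *linear* encoder, and hence a feedback-free beam design, can attain (1) with an efficient decoder remains open.

## Appendix A: Proof of Lemma 2

List $U$ in uniformly random order as $X_1,\dots,X_k$, and put $\sigma_i=2^{H(X_i\mid X_1,\dots,X_{i-1})}$. Then $\log\sigma_k=H(u\mid U-u)$, and
$$\sigma_1\cdots\sigma_k=k!\,2^{H(U)}\le x(x-1)\cdots(x-k+1).\tag{11}$$

Fix $i<k$. Let $Z=(X_1,\dots,X_{i-1})$ and $\theta=1/(1+\sigma_{i+1})$. Using an independent coin $J$, set $W=X_i$ with probability $\theta$, and $W=X_{i+1}$ otherwise.

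By symmetry, $(Z,W)$ has the same law as $(Z,X_i)$. Since $X_i\ne X_{i+1}$, the pair $(X_i,W)$ determines $J$. Therefore
$$\log\sigma_i=H(W\mid Z)\ge H(W\mid Z,X_i)=H(J)+(1-\theta)\log\sigma_{i+1}=\log(1+\sigma_{i+1}).$$

It follows that the left side of (11) is at least $\sigma_k(\sigma_k+1)\cdots(\sigma_k+k-1)$. Hence $\sigma_k\le x-k+1$. ∎

## Appendix B: Proof of Lemma 4

Run the decoder on $w_1,\dots,w_M$ in turn, and count each output as one more query. This produces a list $U_1,U_2,\dots$ of at most $M(s+1)=M^2$ sets.

For $i\in[M]$ and $r\in[P]$, let $\tau(i,r)$ be the first time $t$ at which
$$|U_t|\ge k_r\quad\text{and}\quad U_t\subseteq C^i_{r+1}.\tag{12}$$
If all outputs are correct, every $\tau(i,r)$ exists, because $S_i$ satisfies (12) for all $r$. Also, $\tau(i,r)$ is nondecreasing in $r$. There are at most $M^{2PM}$ such schedules. It suffices to show that $\mathbb P(\tau=\bar\tau)\le p^M$ for each fixed schedule $\bar\tau$.

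Consider a simulation in which only the sets $C^i_1$ are exposed initially. At time $t$, the simulation obtains the decoder's next set $U_t$ and does the following:

1. For each $(i,r)$ with $\bar\tau(i,r)=t$, in increasing order of $r$, it exposes $C^i_{r+1}$ and checks (12).
2. It answers the query according to (9), using only the exposed sets.

The simulation fails if a check fails or if the decoder does not produce a scheduled set.

At each check, $U_t$ is determined by the sets exposed earlier. Given those sets, $C^i_{r+1}$ is a uniform $n_{r+1}$-subset of $C^i_r$. So the check passes with conditional probability at most $\binom{n_{r+1}}{k_r}/\binom{n_r}{k_r}$. Consequently, all checks pass with probability at most $p^M$.

It remains to show that the simulation agrees with the real run when $\tau=\bar\tau$, since all checks then pass. Suppose that the two runs agree before time $t$. A simulated "yes" is always correct.

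Conversely, let $U_t\in\mathcal Q'$ be nonempty. Then $U_t\subseteq C^i_r$ for some $i$, where $r=r(|U_t|)$. If $r=1$, this set was exposed initially. If $r\ge2$, then $|U_t|\ge k_{r-1}$, so $\tau(i,r-1)\le t$, and $C^i_r$ has been exposed. In both cases the simulation answers "yes", as it also does for the empty set. This completes the induction. ∎
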